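# Beyond Tie-Merging: Matroid Connectivity Determines Which Simplices Can Form a Persistence Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant filtration has ties on every symmetric graph, and the simplices in its persistence pairs then depend on how the ties are broken. Jones et al. restore equivariance by merging all tied simplices. We ask how much merging is necessary and what the excess costs. We prove that two simplices are paired under some tie-break exactly when they lie in one connected component of an explicit matroid. These components form the finest valid merging and are computable in cubic time, in every dimension and over every field. The same matroids give an exact, polynomial-time formula for the smallest sup-norm perturbation that creates a prescribed pair. Finally, tie-merged feedback adds no node-level power to a network of sufficient order. Feeding back the components instead yields, in positive characteristic, a strict depth hierarchy that no fixed level of the Weisfeiler–Lehman hierarchy can shortcut.

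## 1 Introduction

Persistent homology is increasingly used as a layer inside graph neural networks [16, 17, 18]. A persistence diagram records when topological features appear and disappear. To update node features, a network must also know where this happens. The usual answer is the pair of simplices that creates and destroys each feature.

This answer is ambiguous when filtration values coincide. Training cannot remove the ambiguity, because simplices related by an automorphism receive equal values for all parameters. Jones et al. [18] address it by *tie-merging*: a pair is attributed to the vertices of all simplices that share a dimension and a value with one of its two members. The rule is equivariant, but it can attribute a feature to nodes that no tie-break would ever associate with it.

This raises a question about persistence itself: **which simplices can be paired at all?** The number of tie-breaks is a product of factorials, and allowing noise adds further orders. Earlier work samples perturbations [4], explores nearby orders [20], bounds when a death simplex cannot change [10], or follows one diagram point as it moves [21]. To our knowledge, the set of attainable pairs has not been characterized. Appendix A discusses related work in more detail.

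**Contributions.** First, we show that the attainable pairs at each diagram point form a disjoint union of complete bipartite graphs, which we call *clusters* (Theorem 2). We extend this to an exact formula for the distance from a filtration to any prescribed pair (Theorem 4). Second, we compute all clusters in cubic time (Proposition 6), and show that three natural alternatives are NP-hard or #P-hard (Theorem 7). Third, we determine what tie-merging loses. Once the order of the network exceeds the simplex dimension, its feedback refines no Weisfeiler–Lehman (WL) color (Proposition 8). With clusters, for every $k$ and $L$, the architecture of [18] with $L+1$ layers separates graphs that defeat all order-$k$ networks with $L$ persistence layers, and all tie-merged order-$k$ networks of any depth (Theorem 9).

## 2 Preliminaries

**Filtrations and tie-breaks.** Let $K$ be a simplicial complex with $N$ simplices, and let $K_p$ be its set of $p$-simplices, each with a fixed orientation. Chains have coefficients in a field $\mathbb F$. A *filtration* is a function $f:K\to\mathbb R$ that is monotone under inclusion. A *tie-break* is a total order on $K$ along which $f$ is non-decreasing and faces precede cofaces. Simplices of equal dimension and value can be ordered freely: sort by value, then by dimension, then as desired.

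Each tie-break determines persistence pairs $(\sigma,\tau)\in K_p\times K_{p+1}$, among which we count pairs of zero lifetime. We call $(\sigma,\tau)$ *pairable* if it is a persistence pair for some tie-break.

**Proposition 1** (Pairing lemma [7]). *Fix a tie-break. Let $U$ be a final segment of $K_p$ and $U'$ an initial segment of $K_{p+1}$. The submatrix of the boundary matrix with rows $U$ and columns $U'$ has rank equal to the number of persistence pairs in $U\times U'$.*

**Matroids.** A *circuit* of a finite family of vectors is a minimal dependent subfamily. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components*. The rank of any subfamily is the sum of the ranks of its intersections with the components, and no finer partition has this property [22, Chapter 4].

**Weisfeiler–Lehman colors.** Graphs carry vertex labels. We index $k$-WL, $k\ge2$, as in [18], and *color* means stable color. Two tuples of at most $k$ vertices have the same color exactly when Duplicator wins the bijective $k$-pebble game from them [6, 12, 13]. In each round Spoiler lifts a pair of pebbles, Duplicator names a bijection between the graphs, and Spoiler places the pair on a vertex and its image. Duplicator must keep the pebbled vertices in partial isomorphism.

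**Networks with persistence layers.** An *order-$k$ network with $L$ persistence layers* computes labellings $\lambda_0,\dots,\lambda_L$ of a graph $G$, where $\lambda_0$ is the input. Layer $\ell$ has three steps.

1. Each clique of dimension at most $D$ receives a score depending on the multiset of $k$-WL colors of its tuples in $(G,\lambda_{\ell-1})$. Maxima over faces turn the scores into a filtration.
2. An attribution rule gives each persistence pair $i$ a set $\mathcal N_i$ of *involved nodes*.
3. The label $\lambda_\ell(u)$ records $\lambda_{\ell-1}(u)$, all diagrams, and the multiset of triples (dimension, birth, death) of the pairs involving $u$.

Features and outputs are functions of the $k$-WL colors in $(G,\lambda_L)$. By the WL bounds for equivariant layers [11], this covers the architecture of [18], whose implementation has $k=3$.

Let $V_{p,a}$ be the union of the $p$-simplices of value $a$. *Tie-merging* [18, Appendix D.2] sets $\mathcal N_i=V_{p,b}\cup V_{p+1,d}$ for a $p$-dimensional pair at $(b,d)$.

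## 3 Pairing Clusters

Fix $p$. We view both members of a potential pair as $p$-chains, putting $v_\sigma=\sigma$ for $\sigma\in K_p$ and $v_\tau=\partial\tau$ for $\tau\in K_{p+1}$. For compact intervals $I,J$, define the *earlier* and the *tied* simplices by

$$E_{I,J}=\{\sigma\in K_p: f(\sigma)<\min I\}\cup\{\tau\in K_{p+1}: f(\tau)<\min J\},$$

$$T_{I,J}=\{\sigma\in K_p: f(\sigma)\in I\}\cup\{\tau\in K_{p+1}: f(\tau)\in J\}.$$

Let $M_{I,J}$ be the matroid of the vectors $v_x$, $x\in T_{I,J}$, taken modulo the span of the vectors of $E_{I,J}$. We write $M_{b,d}$ when $I=\{b\}$ and $J=\{d\}$.

A *cluster at $(b,d)$* is a component $Q$ of $M_{b,d}$ for which $Q_p=Q\cap K_p$ and $Q_{p+1}=Q\cap K_{p+1}$ are both nonempty. Its *multiplicity* is

$$\mu(Q)=\operatorname{rk}Q_p+\operatorname{rk}Q_{p+1}-\operatorname{rk}Q,$$

with ranks taken in $M_{b,d}$.

**Theorem 2** (Structure of attainable pairs). *Let $\sigma\in K_p$ and $\tau\in K_{p+1}$ have values $b$ and $d$.*

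*(i) The pair $(\sigma,\tau)$ is pairable if and only if $\sigma$ and $\tau$ lie in the same cluster at $(b,d)$.*

*(ii) Every tie-break has exactly $\mu(Q)$ pairs inside a cluster $Q$. Which pairs these are depends only on how the tie-break orders $Q_p$ and $Q_{p+1}$.*

The proof reads Proposition 1 as a statement about parallel vectors in a quotient space, and is given in Appendix B.1.

**Cluster attribution.** Call a partition of $T_{b,d}$ *valid* if no tie-break pairs simplices from different blocks. Tie-merging uses the coarsest valid partition. By Theorem 2, the clusters and the remaining singletons form the finest one.

We therefore attribute each of the $\mu(Q)$ pairs of a cluster to $\mathcal N_i=\bigcup_{x\in Q}x$, and call the resulting model a *cluster network*. The rule is equivariant, since it uses no vertex order and orientations only change signs. A node is involved at $(b,d)$ precisely when some tie-break involves it there.

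**Example 3.** Let $G$ be the disjoint union of the $4\times4$ rook's graph and the Shrikhande graph, the pair separated in [18, Corollary 6]. The two are strongly regular with equal parameters. Hence 3-WL gives one color to all vertices of $G$, one to all edges and one to all triangles. Every vertex lies in a triangle, and there are no 5-cliques, so tie-merging attributes every pair to all 32 vertices. At any depth, the implemented model of [18] gives all nodes of $G$ the same features.

Now filter by dimension. For $p=2$ there are eight clusters, each a tetrahedron with its four faces. Their node sets are the rows and columns of the rook's graph.

### 3.1 Stability Analysis

Ties are the zero-noise case of a more general problem. For $(\sigma,\tau)\in K_p\times K_{p+1}$, define

$$\delta_f(\sigma,\tau)=\inf\{\|f-g\|_\infty : g\text{ is a filtration of }K\text{ for which }(\sigma,\tau)\text{ is pairable}\}.$$

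Restricting to injective $g$ gives the same infimum, because any tie-break is realized by an arbitrarily small perturbation. Write $|I|$ for the length of an interval, and let $\min\emptyset=\infty$.

**Theorem 4** (Distance to a pair). *In every dimension and over every field,*

$$\delta_f(\sigma,\tau)=\tfrac12\min\big\{\max(|I|,|J|) : \sigma\text{ and }\tau\text{ lie in one component of }M_{I,J}\big\}.$$

*A finite $\delta_f(\sigma,\tau)$ is half the difference of two values of $f$. Given $\varepsilon$, all pairs with $\delta_f\le\varepsilon$ can be listed with $O(N^5)$ operations.*

The proof, in Appendix B.2, constructs an optimal perturbation. The theorem also gives an attribution that tolerates rounding errors.

**Corollary 5.** *For $\varepsilon>0$, the weight $w_f(\sigma,\tau)=\max(0,1-\delta_f(\sigma,\tau)/\varepsilon)$ is equivariant and computable in polynomial time. It is the least nonnegative $(1/\varepsilon)$-Lipschitz function of $f$ that equals $1$ whenever $(\sigma,\tau)$ is pairable. If distinct values of $f$ differ by at least $2\varepsilon$, it is the indicator of pairability.*

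For any continuous embedding $e$, the node feature $\sum_{(\sigma,\tau):\,u\in\sigma\cup\tau}w_f(\sigma,\tau)\,e(f(\tau)-f(\sigma))$ is therefore equivariant and continuous in $f$.

## 4 Implementation

**Computing the clusters.** A single reduction, with an arbitrary tie-break, contains enough information to recover every cluster.

**Proposition 6.** *All clusters and their multiplicities can be computed with $O(N^3)$ field operations.*

This matches the worst-case bound of the standard persistence algorithm. The procedure is given in Appendix C.1.

**Alternatives.** One might instead range over the tie-breaks produced by relabelling vertices, perturb only the vertex values, or average over tie-breaks. All three are intractable, even for connected components.

**Theorem 7.** *The following hold for filtered graphs and $p=0$.*

*(i) It is NP-complete to decide whether a given pair arises from lexicographic tie-breaking under some vertex numbering. This holds whether larger or smaller numbers are compared first.*

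*(ii) For lower-star filtrations, it is NP-complete to decide whether some order of the tied vertices makes the class born at one given vertex die at another.*

*(iii) It is #P-hard to compute the probability of a given pair when the tied simplices of each dimension are ordered uniformly at random.*

The reductions are in Appendix C.2. By (ii), the tractability in Section 3 depends on letting each simplex carry its own value, as the learned filtrations of [18] do.

## 5 Expressivity Analysis

We first show that the failure in Example 3 is systematic.

**Proposition 8** (Tie-merged feedback collapses). *Let $k\ge D+1$. In a tie-merged order-$k$ network of any depth, tuples of one graph with the same input $k$-WL color receive the same features. Two $k$-WL-equivalent graphs are separated only if some filtration depending on the input colors alone already gives them different diagrams.*

The proof is an induction on layers (Appendix D.1). With clusters, every additional layer adds power.

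**Theorem 9** (Strict depth hierarchy). *For every prime $q$ and all $k\ge2$ and $L\ge1$, there are labelled graphs $G^0,G^1$ with the following properties.*

*(i) In characteristic $q$, the architecture of [18] with cluster attribution, $D=2$ and $L+1$ layers separates them. Its equivariant updates can all be the identity.*

*(ii) No order-$k$ cluster network with $L$ persistence layers separates them.*

*(iii) No tie-merged order-$k$ network of any depth separates them.*

*Parts (ii) and (iii) hold for every field and every $D$.*

The graphs are chains of Cai–Fürer–Immerman gadgets. One persistence layer carries a marked node across one gadget, while color refinement carries it across none. Appendices D.3–D.5 give the construction and proof.

Positive characteristic is the usual computational setting, and the theorem requires it.

**Proposition 10.** *In characteristic zero, order-$k$ cluster networks of any depth are at most as expressive as $\max(k,3D+3)$-WL.*

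The proof, in Appendix D.2, recovers the clusters from orthogonal projections.

## 6 Conclusion

Matroid connectivity determines which simplices can form a persistence pair, both at exact ties and under bounded noise. It gives the finest valid form of tie-merging within the cubic bound of standard persistence, and it turns a redundant feedback loop into one whose power grows strictly with depth. Our results are theoretical, and we have not tested whether clusters improve accuracy in practice. We also leave open whether $\delta_f$ can be computed in cubic time.

## References

[1] D. Attali, U. Bauer, O. Devillers, M. Glisse, and A. Lieutier. Homological reconstruction and simplification in $\mathbb R^3$. *Computational Geometry*, 48, 2015.

[2] H. Aziz, O. Lachish, M. Paterson, and R. Savani. Power indices in spanning connectivity games. In *AAIM*, 2009.

[3] R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. *arXiv:2302.09826*, 2023.

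[4] P. Bendich, P. Bubenik, and A. Wagner. Stabilizing the unstable output of persistent homology computations. *arXiv:1512.01700*, 2015.

[5] D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Mathematics*, 90:85–92, 1991. Corrigendum, 102, 1992.

[6] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

[7] D. Cohen-Steiner, H. Edelsbrunner, and D. Morozov. Vines and vineyards by updating persistence in linear time. In *SoCG*, 2006.

[8] A. Dawar, M. Grohe, B. Holm, and B. Laubner. Logics with rank operators. In *LICS*, 2009.

[9] A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. In *CSL*, 2007.

[10] A. Franc and Ž. Virk. Rigidity of terminal simplices in persistent homology. *arXiv:2205.03253*, 2022.

[11] F. Geerts and J. L. Reutter. Expressiveness and approximation properties of graph neural networks. In *ICLR*, 2022.

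[12] M. Grohe. The logic of graph neural networks. *arXiv:2104.14624*, 2021.

[13] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129:1–19, 1996.

[14] G. Henselman and R. Ghrist. Matroid filtrations and computational persistent homology. *arXiv:1606.00199*, 2016.

[15] B. Holm. *Descriptive complexity of linear algebra*. PhD thesis, University of Cambridge, 2010.

[16] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck, and K. Borgwardt. Topological graph neural networks. In *ICLR*, 2022.

[17] J. Immonen, A. H. Souza, and V. Garg. Going beyond persistent homology using persistent homology. In *NeurIPS*, 2023.

[18] L. Jones, L. Schardt, A. Bilakanti, T. Iyadomi, and W. Chang. Beyond Weisfeiler–Lehman: Topological features increase graph neural network expressivity. Preprint.

[19] B. Lévêque, D. Y. Lin, F. Maffray, and N. Trotignon. Detecting induced subgraphs. *Discrete Applied Mathematics*, 157, 2009.

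[20] J. Leygonie, M. Carrière, T. Lacombe, and S. Oudot. A gradient sampling algorithm for stratified maps with applications to topological data analysis. *Mathematical Programming*, 2023.

[21] A. Nigmetov and D. Morozov. Topological optimization with big steps. *arXiv:2203.16748*, 2022.

[22] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[23] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33, 1993.

[24] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8:410–421, 1979.

## A Related Works

**Instability of the pairing.** Cohen-Steiner et al. [7] describe the effect of one transposition. Franc and Virk [10] give conditions under which a death simplex is unchanged by small perturbations. Bendich et al. [4] stabilize locations by averaging over sampled noise, and Leygonie et al. [20] explore nearby orders to build descent directions.

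The closest work is that of Nigmetov and Morozov [21]. They avoid a factorial enumeration when one diagram point is moved, by computing the *critical sets* of simplices that take over its pairing. Their Theorem 13 shows that the birth and death critical sets are consistent when the point has multiplicity one.

**Matroids and expressivity.** The matroid view of persistence is developed by Henselman and Ghrist [14], and the expressivity of diagrams is studied in [3, 16, 17]. Our gadgets adapt the construction of [6], its versions modulo a prime [15], and the cops-and-robber argument of [9]. The contrast between rank over $\mathbb Q$ and over finite fields in counting logic comes from [8, 15]. Interpolation arguments like that of Theorem 7(iii) are standard for Shapley values [2].

**Positioning of our work.** Theorem 2 treats all orders at once and allows any multiplicity. Theorem 4 gives an exact distance for every candidate pair, including those absent from the current pairing. Other searches over a sup-norm ball, such as simplifying a sublevel set, are NP-hard [1]. The baseline in Theorem 9 is stronger than $k$-WL, since it already has learned persistent homology.

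## B Deferred Proofs from Section 3

### B.1 Proof of Theorem 2 (Structure of attainable pairs)

Write $r(A)$ for the rank of the vectors $v_x$, $x\in A$. Call $\sigma,\tau$ *parallel modulo $A$* if $v_\sigma$ and $v_\tau$ are nonzero and proportional modulo the span of these vectors.

**Lemma 11.** *Fix a tie-break. Let $A$ consist of the $p$-simplices before $\sigma$ and the $(p+1)$-simplices before $\tau$. The indicator that $(\sigma,\tau)$ is a persistence pair equals*

$$r(A+\sigma)+r(A+\tau)-r(A)-r(A+\sigma+\tau).\tag{1}$$

*Thus $\sigma$ and $\tau$ are paired exactly when they are parallel modulo $A$.*

*Proof.* For $U\subseteq K_p$ and $U'\subseteq K_{p+1}$, the submatrix with rows $U$ and columns $U'$ has rank $r((K_p\setminus U)\cup U')-|K_p\setminus U|$. Apply Proposition 1 with $U$ starting at or just after $\sigma$, and with $U'$ ending at or just before $\tau$. Inclusion–exclusion over the four choices gives (1). This expression equals $1$ exactly when adding $\sigma$, $\tau$, or both raises the rank by one. □

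**Lemma 12.** *Let $E=E_{I,J}$ and $T=T_{I,J}$. Then $\sigma,\tau\in T$ lie in one component of $M_{I,J}$ if and only if they are parallel modulo $E\cup S$ for some $S\subseteq T\setminus\{\sigma,\tau\}$.*

*Proof.* Given a circuit through both, let $S$ be the rest of the circuit. Conversely, replace $S$ by a basis of $S$ in $M_{I,J}$. Then $S+\sigma$ and $S+\tau$ are independent, while $S+\sigma+\tau$ is dependent. Any circuit in the last set contains both $\sigma$ and $\tau$. □

*Proof of Theorem 2.* As the tie-break varies, the set $A$ of Lemma 11 ranges over exactly the sets $E_{b,d}\cup S$ with $S\subseteq T_{b,d}\setminus\{\sigma,\tau\}$. Lemma 12 gives (i).

For (ii), list $Q_p$ as $\sigma_1,\dots,\sigma_m$ and $Q_{p+1}$ as $\tau_1,\dots,\tau_n$ in the order of the tie-break. Let $h(i,j)$ be the rank in $M_{b,d}$ of $\{\sigma_1,\dots,\sigma_i,\tau_1,\dots,\tau_j\}$. Rank is additive over components, so the other components cancel in (1). The indicator of the pair $(\sigma_i,\tau_j)$ is therefore

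$$h(i,j-1)+h(i-1,j)-h(i-1,j-1)-h(i,j).$$

This depends only on the two lists. Its sum over $i$ and $j$ telescopes to $h(m,0)+h(0,n)-h(m,n)=\mu(Q)$. □

### B.2 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* **Part 1: A perturbation yields intervals.** Suppose $\|f-g\|_\infty\le\varepsilon$ and a tie-break of $g$ pairs $\sigma$ with $\tau$. Let $I$ and $J$ have length $2\varepsilon$ and centers $g(\sigma)$ and $g(\tau)$. Then $\sigma,\tau\in T_{I,J}$.

A $p$-simplex whose $f$-value is below $I$ precedes $\sigma$, and one whose $f$-value is above $I$ follows $\sigma$. The same holds for $(p+1)$-simplices, $J$ and $\tau$. So the set $A$ of Lemma 11 satisfies $E_{I,J}\subseteq A\subseteq E_{I,J}\cup T_{I,J}$. By Lemma 12, $\sigma$ and $\tau$ lie in one component of $M_{I,J}$.

**Part 2: Intervals yield a perturbation.** Suppose $\sigma$ and $\tau$ lie in a circuit of $M_{I,J}$, where $I=[a,a']$ and $J=[c,c']$ have length at most $2\varepsilon$. A tied $p$-simplex of value above $c'$ is a face of no earlier or tied $(p+1)$-simplex, so it lies in no circuit. We may therefore shrink $I$ until $a'\le c'$.

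Put $s=a'-\varepsilon$ and $t=c+\varepsilon$. Then $s\le c'-\varepsilon\le t$. Define

$$g(x)=\begin{cases}s & x\in T_{I,J}\cap K_p,\\ t & x\in T_{I,J}\cap K_{p+1},\\ f(x)-\varepsilon & x\notin T_{I,J},\ \dim x\le p,\\ f(x)+\varepsilon & x\notin T_{I,J},\ \dim x\ge p+1.\end{cases}$$

All of $I$ is within $\varepsilon$ of $s$, and all of $J$ is within $\varepsilon$ of $t$, so $\|f-g\|_\infty\le\varepsilon$.

To check monotonicity, let $x\subsetneq y$. If $x$ falls under the third case, then $g(x)\le f(y)-\varepsilon\le g(y)$. If $y$ falls under the fourth, then $g(y)\ge f(x)+\varepsilon\ge g(x)$. Otherwise $x$ is a tied $p$-simplex and $y$ is a tied $(p+1)$-simplex, and $g(x)=s\le t=g(y)$.

The $p$-simplices with $f$-value below $I$ have $g<s$, and those with $f$-value above $I$ have $g>s$. The same holds for $(p+1)$-simplices, $J$ and $t$. Thus the matroid $M_{s,t}$ of $g$ equals the matroid $M_{I,J}$ of $f$. By Theorem 2, $(\sigma,\tau)$ is pairable for $g$.

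**Part 3: Computation.** Shrinking $I$ and $J$ to the extreme values of their tied simplices leaves the matroid unchanged. Hence a finite minimum is attained with endpoints among the values of $f$. Raising a right endpoint preserves circuits. For a given $\varepsilon$, it therefore suffices to inspect $[a,a+2\varepsilon]$ and $[c,c+2\varepsilon]$ for the $O(N^2)$ pairs of values $a,c$. Gaussian elimination finds the components of each matroid in $O(N^3)$ operations, as recalled in Appendix C.1. □

*Proof of Corollary 5.* The definition of $\delta_f$ is equivariant. As a function of $f$, it is the distance to a fixed set, which gives the Lipschitz bound and minimality. Theorem 4 leaves $O(N^2)$ candidate values, each testable in polynomial time. Under the gap assumption, $\delta_f$ is zero or at least $\varepsilon$. By Theorems 2 and 4, it is zero exactly for pairable pairs. □

## C Deferred Proofs from Section 4

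### C.1 Proof of Proposition 6 (Cubic algorithm)

*Proof.* We first recall how components are read from linear dependencies. Call a basis of the dependency space *reduced* if each of its vectors has a nonzero coordinate at which all the others vanish. The supports of these vectors are circuits. The dependency space splits as a direct sum along the connected components of this family of supports. These connected components, together with the uncovered singletons, are therefore the matroid components. Adding a vector to a reduced basis costs $O(N^2)$ operations.

Run the standard reduction for any tie-break. For each $\tau\in K_{p+1}$ it gives a chain $z_\tau$ with last simplex $\tau$. Either $\partial z_\tau=0$, or the last simplex of $\partial z_\tau$ is the partner of $\tau$. For $\sigma\in K_p$, put $y_\sigma=\partial z_\tau$ if $(\sigma,\tau)$ is a pair, and $y_\sigma=\sigma$ if there is no such $\tau$. Both families are triangular bases. The span of $E_{b,d}$ is generated by those $y_\sigma$ for which $f(\sigma)<b$ or $\sigma$ is killed before $d$.

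Let $\bar y_\sigma$ and $\bar z_\tau$ be the restrictions of these chains to simplices of value $f(\sigma)$ and $f(\tau)$. For $\sigma,\tau\in T_{b,d}$ they form a basis of $\mathbb F^{T_{b,d}}$. Modulo $E_{b,d}$ they represent $y_\sigma$ and $\partial z_\tau$. Hence the dependency space of $M_{b,d}$ has a basis consisting of three families:

1. the vectors $\bar y_\sigma$ with $f(\sigma)=b$ and $\sigma$ killed before $d$;
2. the vectors $\bar z_\tau$ with $f(\tau)=d$, where $\partial z_\tau=0$ or the partner of $\tau$ has value below $b$;
3. the vectors $\bar y_\sigma-\bar z_\tau$ for the pairs $(\sigma,\tau)$ at $(b,d)$.

For fixed $b$, the first family grows with $d$. For fixed $d$, the second grows with $b$. Maintaining reduced bases for all of them takes $O(N)$ insertions in total.

By Theorem 2, clusters occur only at the at most $N$ points that carry a pair. At each such point, copy the two reduced bases, which have disjoint supports, and insert the third family. Each pair is inserted once, so the total cost is $O(N^3)$. Multiplicities are obtained by counting the computed pairs in each cluster. □

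### C.2 Proof of Theorem 7 (Hardness of the alternatives)

*Proof.* The problems in (i) and (ii) are in NP. We reduce from the following NP-complete problem [5], as stated in [19, Section 2]: given two non-adjacent vertices $x,y$ of degree two in a graph, is there an induced cycle through both?

Split $y$ into two leaves $y_0,y_1$. Subdivide an edge at $x$, and let $e$ join $x$ to the new vertex. In the resulting graph $H$, the question is whether an induced $y_0$–$y_1$ path contains $e$. For either endpoint $z$ of $e$, this is equivalent to:

$(*)$ for some vertex set $S\ni y_0,y_1$, the two leaves are connected in $H[S+z]$ but not in $H[S]$.

Indeed, an induced path with $z$ removed gives such a set. Conversely, a shortest path in $H[S+z]$ is induced and passes through $z$, which has degree two.

In every filtration below, $f(y_0)=0$, $f(y_1)=1$, and all other vertices have value $2$. So $y_1$ is paired with the edge whose arrival first connects it to $y_0$.

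**Lower-star filtrations.** Give all edges of $H$ value $2$. The class of $y_1$ can die on the arrival of $x$ exactly when $(*)$ holds. This proves (ii).

**Larger numbers first.** Use the same filtration. Given an induced path through $e$, number its vertices first, ending with the endpoints of $e$. Then $e$ is paired with $y_1$. Conversely, suppose $e$ is paired with $y_1$. Let $z$ be its larger endpoint and $S$ the set of vertices smaller than $z$. All edges of $H[S]$ precede $e$, and all edges up to $e$ lie in $H[S+z]$. This gives $(*)$.

**Smaller numbers first.** Replace each vertex of $H$ by a clique on its half-edges, with edges of value $3$. Join the two halves of each edge of $H$ by an edge of value $2$. The leaves $y_0,y_1$ remain single vertices, and the clique of $x$ is a single edge $e_x$.

The edges of value $3$ before $e_x$ are those with an endpoint smaller than both endpoints of $e_x$. So every other clique is either connected by these edges or contains none of them. Any set of nontrivial cliques can be made the connected ones, by numbering their vertices first. Hence $e_x$ can be paired with $y_1$ exactly when $(*)$ holds. This proves (i).

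**Averaging.** Take any graph with $m$ edges and terminals $y_0,y_1$. Let $\varphi(\xi)$ be the probability that the terminals are connected when each edge is kept independently with probability $\xi$. This is a polynomial of degree at most $m$, and computing $\varphi(1/2)$ is #P-hard [24].

Add a new $y_0$–$y_1$ path with $i+1$ edges, and give all edges value $3$. Order the edges by independent uniform times in $[0,1]$. A fixed edge of the new path is paired with $y_1$ with probability

$$\int_0^1\xi^i(1-\varphi(\xi))\,d\xi.$$

The values for $i=1,\dots,m+1$ determine $\varphi$ in polynomial time, since the Cauchy matrix $(1/(i+j+1))$, $0\le j\le m$, is nonsingular. This proves (iii). □

## D Deferred Proofs from Section 5

Below, a *function of color* is always the same function on both graphs being compared. Adding such a function to the vertex labels does not refine the stable coloring, because a winning strategy already preserves colors.

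### D.1 Proof of Proposition 8 (Tie-merged feedback collapses)

*Proof.* Take two $k$-WL-equivalent graphs, possibly equal, whose diagrams agree for every filtration that is a function of input color. We show by induction that each $\lambda_\ell$ is a function of input color, which gives both claims.

If this holds for $\lambda_{\ell-1}$, it holds for the filtration of layer $\ell$, so the diagrams agree. Suppose $u$ and $u'$ have the same color and $u\in V_{p,a}$. Since $p+1\le k$, Spoiler can pebble the rest of a $p$-simplex of value $a$ containing $u$. Duplicator's answers form such a simplex containing $u'$. Thus color determines membership in every $V_{p,a}$, and hence determines $\lambda_\ell$. □

### D.2 Proof of Proposition 10 (Characteristic zero)

**Lemma 13.** *Suppose $p=0$ or $\operatorname{char}\mathbb F=0$, and let $\kappa\ge3(p+2)$. Filter the clique complexes of two $\kappa$-WL-equivalent graphs by a function of $\kappa$-WL color. Then they have equally many $p$-dimensional pairs at each $(b,d)$. Under cluster attribution, the number of these pairs involving a node is a function of its color.*

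*Proof.* The matroids are unchanged if we replace $\mathbb F$ by $\mathbb R$. In characteristic zero this holds because the vectors are integral. For $p=0$ it holds because $[\mathrm{Id}\mid\partial_1]$ is totally unimodular.

Consider real matrices, one for each graph, indexed by tuples of length at most $p+2$. Call such a matrix *typed* if its $(x,y)$ entry is a function of the color of the concatenation $xy$ and the two lengths. Typed matrices are closed under sums, transposes and entrywise functions. They are closed under products because $\kappa$ pebbles cover three tuples. The orthogonal projection onto the column space of a typed matrix $A$ is also typed. It equals $P(AA^{\top})$ for any polynomial $P$ that vanishes at $0$ and equals $1$ at the nonzero eigenvalues arising in either graph.

Represent chains as alternating functions on ordered simplices. The vectors $v_x$ are then the columns of a typed matrix. Each simplex is repeated up to sign, which affects neither the multiplicities nor the node sets of clusters. Project the columns in $T_{b,d}$ orthogonally to those in $E_{b,d}$. This gives a typed matrix $A$ representing $M_{b,d}$.

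Let $\Pi$ be the projection onto the row space of $A$. A set is a union of matroid components exactly when the row space splits along it, that is, when $\Pi$ is block diagonal along it. So the relation of lying in one component is the support of a high power of $\mathrm{Id}+|\Pi|$, and is typed.

The rank of a component $Q$ is $\sum_{x\in Q}\Pi_{xx}$. The ranks of $Q_p$ and $Q_{p+1}$ arise in the same way from the columns of a single dimension. Let $Q(x)$ be the component of $x$, and note that $\mu$ vanishes on components that are not clusters. The number of pairs involving $u$ is

$$\sum_{x\in T_{b,d}}\mathbf 1\Big[u\in\bigcup Q(x)\Big]\frac{\mu(Q(x))}{|Q(x)|},$$

which is typed. Omitting the indicator gives the total number of pairs. □

Essential classes of a given dimension and birth value correspond to the unpaired simplices of that dimension and value. Pair counts and simplex counts therefore determine the full diagrams.

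*Proof of Proposition 10.* Let $\kappa=\max(k,3D+3)$ and take two $\kappa$-WL-equivalent graphs. Lemma 13 applies to every $p\le D-1$. By induction, each $\lambda_\ell$ is a function of the input $\kappa$-WL color, so the outputs agree. □

### D.3 The Graphs of Theorem 9

**Base graph.** Put $\kappa=\max(k,6)$. Take a 2-connected cubic graph of treewidth greater than $\kappa$, such as a large hexagonal grid on the torus, and orient its edges. Cut one edge into an entering dangling edge $e_{\rm in}$ and a leaving dangling edge $e_{\rm out}$. Call the result $B$. Without its dangling edges, $B$ is connected and has treewidth at least $\kappa$.

Let $s_{v,e}=1$ if $e$ enters $v$, and $s_{v,e}=-1$ if it leaves $v$. Write $\operatorname{div}_v x=\sum_{e\ni v}s_{v,e}x_e$. Let $\chi$ be the indicator function of one fixed vertex.

**Wires.** To *wire* an oriented edge $(u_1,u_2)$ to an oriented edge $(w_1,w_2)$, add new vertices $z_1,z_2$. Then join all vertices at most two places apart in the sequence $u_1,u_2,z_1,z_2,w_1,w_2$. Edges between vertices exactly two places apart are called *passive*.

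**Stages.** For $t\in\mathbb Z_q$, the *stage* $Y^t$ has the following parts.

- For each edge $e$ of $B$ and each $a\in\mathbb Z_q$, there is an oriented edge $g(e,a)$ on two new vertices.
- For each vertex $v$ and each assignment $(a_e)_{e\ni v}$ with $\operatorname{div}_v a=t\chi(v)$, there is a cyclically oriented triangle on three new vertices. Its sides are indexed in a fixed way by the edges at $v$. Side $e$ is wired to $g(e,a_e)$ if $s_{v,e}=1$, and to its reverse otherwise.
- For each dangling edge $e$ and each $a$, a *port node* is joined by passive edges to both ends of $g(e,a)$. The resulting triangle is a *cap*. The $q$ nodes at one dangling edge form a *port*.

All other edges are *active*. The neighborhood of a wire vertex is an induced path. So the only triangles are the caps, the triangles of the second item, and four in each wire. There are no 4-cliques.

Label each vertex by its role, including its vertex or edge of $B$ but omitting all values in $\mathbb Z_q$. A *fiber* is the set of vertices with one label. Labels determine which edges are passive.

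**Shifts.** Given an assignment $x$ of elements of $\mathbb Z_q$ to the edges of $B$, let $\alpha_x$ add $x_e$ to every value attached to $e$. As a map from $Y^t$ to $Y^{t'}$, it is defined on the triangles and wires at $v$ when $\operatorname{div}_v x=(t'-t)\chi(v)$. We then call $x$ *correct at $v$*. Wherever it is defined, $\alpha_x$ is an isomorphism of induced labelled subgraphs. We use two facts.

(S1) Any value on one dangling edge extends to an $x$ that is correct everywhere. Any values on both extend to an $x$ that is correct away from one chosen vertex. Both follow by solving along a spanning tree.

(S2) The isomorphisms $\alpha_x:Y^t\to Y^{t'}$ can take any vertex to any vertex with the same label. By (S1) it suffices to treat $t=t'$. Any assignment at $v$ with zero divergence extends to a circulation of the uncut graph, because that graph stays connected when $v$ is deleted.

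**The chain.** Let $m=2L+1$. The graph $G^t$, $t\in\{0,1\}$, consists of $m$ stages. Stage $L+1$ is $Y^t$ and all others are $Y^0$. Identify the out-port of stage $j$ with the in-port of stage $j+1$, value by value. This gives ports $0,\dots,m$, with nodes $c_j(a)$. Add stage and port numbers to the labels. Finally, *mark* $c_0(0)$ and $c_m(0)$ with an extra input bit.

Distinct stages share no edge. For $p=1$, every $M_{b,d}$ is therefore a direct sum over stages, and the clusters of $G^t$ are those of its individual stages.

### D.4 Proof of Theorem 9(i) (Separation with $L+1$ layers)

Let $\operatorname{char}\mathbb F=q$. Let $W$ be the space of 1-chains of $Y^t$ modulo the passive edges and the boundaries of all triangles other than caps.

**Lemma 14.** *In $W$ we have $g(e_{\rm in},a)=g(e_{\rm out},a-t)$. No other edge $g(e,a')$ with $e$ dangling is a multiple of this element.*

*Proof.* Modulo passive edges, each of the four triangles of a wire makes two consecutive edges negatives of each other. A wire therefore identifies its two ends. So $W$ is generated by the edges $g(e,a)$, subject to

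$$\sum_{e\ni v}s_{v,e}\,g(e,a_e)=0\qquad\text{whenever }\operatorname{div}_v a=t\chi(v).$$

Let $h$ be a linear functional on $W$, and write $h_e(a)=h(g(e,a))$. Any values on two edges $e,e'$ at $v$ extend to an admissible assignment. Adding $s_{v,e}$ to the first value and subtracting $s_{v,e'}$ from the second keeps it admissible. Subtracting the two relations shows that every increment $h_e(a+1)-h_e(a)$ equals every increment of $h_{e'}$.

By connectivity, $h_e(a)=\theta a+\gamma_e$ for a common $\theta$. Functions of this form satisfy the relations exactly when $\operatorname{div}_v\gamma=-\theta t\chi(v)$ for all $v$. Summing over $v$ gives $\gamma_{e_{\rm out}}=\gamma_{e_{\rm in}}+\theta t$. Thus every functional agrees on the two edges of the first claim.

For the second claim, take $\theta=1$ and $\gamma_{e_{\rm in}}=-a$, which is possible by (S1). Among the edges $g(e,a')$ with $e$ dangling, this functional vanishes on exactly those two. □

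*Proof of Theorem 9(i).* For $\ell\le L$, assume that ports $\ell-1$ and $m-\ell+1$ each have exactly one mark, at value $0$. Layer $\ell$ *processes* stages $\ell$ and $m-\ell+1$, working inward from these ports. It uses the following filtration.

| Simplices | Value |
|---|---|
| Vertices and passive edges | 0 |
| Active edges | 1 |
| Triangles other than caps | 2 |
| In a processed stage, the cap at the marked node of the starting port | 2 |
| In a processed stage, the caps at the opposite port | 4 |
| All other caps | 6 |

In dimension one, lifetime $3$ occurs only at $(1,4)$. In $M_{1,4}$, the vector of a cap of value $4$ equals that of its active edge up to sign. The cap therefore lies in a cluster exactly when that vector is nonzero. Port nodes lie on no active edge.

By Lemma 14, the nodes $c_\ell(0)$ and $c_{m-\ell}(0)$ are the only nodes of their ports involved in no one-dimensional pair of lifetime $3$. The layer marks them.

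After $L$ layers, $c_L(0)$ and $c_{L+1}(0)$ are marked. Layer $L+1$ processes only the middle stage, starting from port $L$. The unique uninvolved node of port $L+1$ is $c_{L+1}(-t)$. It carries a mark if and only if $t=0$.

It remains to realize these steps in the architecture of [18]. Store one-hot labels and marks on the diagonal, and take identity equivariant updates. The average over $\sigma\times\sigma$ reveals the labels and marks in $\sigma$, and hence its value in the table. Set all attention logits to zero. Embed one-dimensional pairs of lifetime $3$ as a fixed basis vector, and all other pairs as zero. A node feature then vanishes exactly when the node is uninvolved, and LayerNorm preserves this.

With a constant gate, the fusion map writes the new marks. In the last layer it writes a flag on any marked, uninvolved node of port $L+1$, and the readout detects the flag. Each MLP is prescribed on finitely many inputs, so it can be realized exactly. □

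### D.5 Proof of Theorem 9(ii) and (iii) (Lower bounds)

Colors in this section are $\kappa$-WL colors, and the field is arbitrary. As there are no 4-cliques, we may assume $D\le2$.

**Lemma 15.** *For any $t,t'$ and any prescribed shifts of the two ports, Duplicator wins the bijective $\kappa$-pebble game on $Y^t$ and $Y^{t'}$ using only bijections that act on the ports by those shifts.*

*Proof.* On a graph of treewidth at least $\kappa$, a robber can evade $\kappa$ cops [23]. In that game a lifted cop announces its destination, and the robber then runs along a path that avoids the other cops.

Represent a pebble on a triangle or wire at $v$ by a cop at $v$. Represent a pebble on $g(e,a)$ by a cop at a fixed endpoint of $e$. Port nodes need no cop. Duplicator maintains an assignment $x$ that has the prescribed dangling values, is correct away from the robber, and matches the pebbles through $\alpha_x$. Initially one exists by (S1).

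When a pebble is lifted, Duplicator treats each fiber separately. She announces the corresponding cop and lets the robber run. She adjusts $x$ along his path so that the error moves with him, and maps the fiber by the resulting $\alpha_x$. This is a bijection of the fiber, because the robber ends away from the new cop. His path contains no edge at a remaining cop, so the other pebbles stay matched. Once Spoiler has chosen a vertex, Duplicator keeps the assignment of its fiber. □

Call this the *hiding strategy*. Suppose each stage of the chain is given a hiding strategy or a fixed isomorphism $\alpha_x$, and that the shifts agree on shared ports. The union of the bijections is then a winning strategy on the whole chain, since every edge lies within a stage. It also wins from any position whose pebbles are matched by the fixed isomorphisms.

*Proof of Theorem 9(ii).* For $1\le\ell\le L$, let $O_\ell$ be the union of the first $\ell$ and last $\ell$ stages, including their ports. Let $O_0$ consist of the two end ports. These sets are common to $G^0$ and $G^1$.

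Call a labelling of the two graphs *$\ell$-tame* if it agrees between them on $O_\ell$, and takes a single value, shared by both graphs, on each fiber outside $O_\ell$. The input labelling is $0$-tame. Suppose $\lambda_{\ell-1}$ is $(\ell-1)$-tame. We make two observations about the colors it induces.

(a) *If $\ell\le L+1$, the graphs are $\kappa$-WL-equivalent, and each tuple in $O_L$ has the same color in both.* Use the hiding strategy with zero shifts in the middle stage, and the identity elsewhere.

(b) *If $\ell\le L$, call the stages $\ell+1,\dots,m-\ell$ inner. Every isomorphism $\alpha_x$ from an inner stage of $G^t$ to the same stage of $G^{t'}$ preserves the colors of tuples.* Extend it through the other inner stages using (S1). In stages $\ell$ and $m-\ell+1$, use hiding strategies with zero shift at the outer port and the required shift at the inner port. Use the identity on $O_{\ell-1}$.

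Both strategies fix $O_{\ell-1}$ and preserve fibers, so they preserve $\lambda_{\ell-1}$.

Now let $\ell\le L$, and let the filtration of layer $\ell$ be any function of color. We show that $\lambda_\ell$ is $\ell$-tame.

In dimension zero, Lemma 13 shows that the pair counts agree and that the data attributed to a node is a function of its color. This data is $\ell$-tame by (a), (b) and (S2).

In dimension one, the data at a node is the sum of the contributions of the stages containing it. By (a), each stage of $O_\ell$ is filtered identically in both graphs, so it contributes identically. By (b), the maps $\alpha_x$ between inner stages are isomorphisms of filtered complexes. By (S2), an inner stage therefore contributes one value to each of its fibers, including its ports, and this value is the same in both graphs. So the data is again $\ell$-tame, and the pair counts agree.

Simplex counts agree by (a), so the full diagrams agree as well. Hence $\lambda_\ell$ is $\ell$-tame, and by induction $\lambda_L$ is $L$-tame. Observation (a) with $\ell=L+1$ shows that the final labelled graphs are $\kappa$-WL-equivalent. The network therefore gives them the same output. □

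*Proof of Theorem 9(iii).* The case $\ell=1$ above shows that $G^0$ and $G^1$ are $\kappa$-WL-equivalent, and that their diagrams agree for every filtration that is a function of input color. An order-$k$ network is also an order-$\kappa$ network, and $\kappa\ge D+1$. Proposition 8 completes the proof. □
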